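# Dependent randomized rounding for min-3-sat: the optimal ratio under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

The min-3-sat problem asks for a truth assignment minimizing the weight of the satisfied clauses, where each clause has at most three literals. Dependent rounding of a linear relaxation gives a ratio of $7/4$ (Bertsimas, Teo and Vohra), and the best ratio previously known is $1.2136$ (Avidor and Zwick). We give a randomized polynomial-time algorithm with ratio $\alpha+\epsilon$ for every $\epsilon>0$, where
$$\alpha=\max_{0\le\theta\le\pi}\frac{2+3\theta/\pi}{3-\cos\theta}\approx 1.20231 .$$
Assuming the Unique Games Conjecture, achieving any constant ratio below $\alpha$ is NP-hard.

*Keywords:* Minimum satisfiability; Randomized rounding; Semidefinite programming; Approximation algorithm

## 1. Introduction

Randomized rounding, which goes back to Raghavan and Thompson [15], converts a solution of a relaxation into a random integral solution. Bertsimas, Teo and Vohra [3] showed how much can be gained when one random choice drives all the variables. Their main approximation result concerns the minimum satisfiability problem of Kohli et al. [10]. For clauses with at most $k$ literals they obtained the ratio $2(1-2^{-k})$, which equals the integrality gap of their linear program.

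Avidor and Zwick [2] used semidefinite programming, in the manner of Goemans and Williamson [6], to lower the ratio to $1.1037$ for $k=2$ and $1.2136$ for $k=3$. We know of no later improvement of these bounds.

Raghavendra [16] proved that a basic semidefinite relaxation is optimal for constraint satisfaction problems under the Unique Games Conjecture (UGC) of Khot [8]. His theorem does not give the value of the ratio, which has to be found problem by problem. For max-2-sat this took the threshold rounding of Lewin, Livnat and Zwick [11], a hardness result of Austrin [1], and a computer-assisted analysis of Brakensiek, Huang and Zwick [4]. De and Mossel [5] treated the ternary problem max-3-equal.

Our purpose is to determine the ratio for min-3-sat. In Section 2 we show that a threshold rounding of the type introduced in [11], with a single parameter, achieves $\alpha$. The new part is the analysis, which rests on a structural description of the worst clause and an exact formula for the probability that it is false. In Section 3 we prove the matching lower bound under UGC. A proof of UGC was recently announced [13], but we keep it as a hypothesis. We claim no improvement for $k=2$ or $k\ge4$.

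Weights are nonnegative. We write $Z_{\rm SDP}$ for the value of the relaxation and $Z_H$ for that of the rounded solution. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $t_\pm=\max(\pm t,0)$. The analysis ends in explicit inequalities in one real variable, checked by direct evaluation. These are (A1)–(A9) in the Appendix and the polynomial inequalities at the end of Section 2.5.

## 2. Dependent rounding for min-3-sat

### 2.1. The relaxation and the algorithm

Let the variables take values $x_i=\pm1$. We use the standard relaxation [7,16]. It has unit vectors $\mathbf v_0,\dots,\mathbf v_n$ and, for each clause $C_j$, a distribution $\mu_j$ on the assignments to its variables:

$$\begin{aligned}
\text{minimize}\quad&\sum_j w_j\,\mu_j(C_j\text{ is satisfied})\\
\text{subject to}\quad&\mathbb E_{\mu_j}x_i=\mathbf v_0\cdot \mathbf v_i,\qquad \mathbb E_{\mu_j}x_ix_l=\mathbf v_i\cdot \mathbf v_l\qquad(x_i,x_l\text{ in }C_j).
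\end{aligned}$$

For $0\le D<1$ put $\theta(D)=2\arcsin\sqrt D$ and $\tau(D)=\sqrt{D/(1-D)}$. For $D\le3/4$ let
$$\bar\varepsilon(D)=\frac1{2\pi}\Big(3\arccos\frac{1-2D}{2-2D}-\pi\Big).$$
This is the area, divided by $2\pi$, of the equilateral spherical triangle with side $\theta(D)$. The maximum defining $\alpha$ is attained at $\theta_*=\theta(D_*)\approx0.91777$, where $D_*\approx0.19620$. Set
$$\varepsilon_*=\bar\varepsilon(D_*)\approx0.06494,\qquad \kappa=\frac{\alpha}{2(1-\varepsilon_*)}\approx0.64290,\qquad T=\kappa\sqrt{2\pi}\approx1.61152 .$$

The rounding is as follows:

- Generate one standard Gaussian vector $\mathbf g$ orthogonal to $\mathbf v_0$.
- Set $x_i=\operatorname{sign}\big(\mathbf v_i\cdot(\mathbf g+T\mathbf v_0)\big)$ for every $i$.

**Theorem 1.** *If every clause has at most three literals, then $\mathbb E(Z_H)\le\alpha Z_{\rm SDP}$.*

The proof applies to every feasible solution. Solving the relaxation to sufficient accuracy therefore gives the ratio $\alpha+\epsilon$ in polynomial time.

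Fix a clause, and repeat a literal if it has fewer than three. Let $\omega_i=1$ if its $i$th literal is false and $\omega_i=-1$ otherwise. Let $\mu$ be the local distribution of $\omega$. We call the point $(1,1,1)$ the *core*, and write
$$A_i=\{\omega_i=1\},\quad a=\mu(\text{core}),\quad p_i=\mu(A_i),\quad d_i=p_i-a,\quad b_i=2p_i-1,\quad R_{ij}=\mathbb E\,\omega_i\omega_j .$$
The rounding falsifies the clause with probability $P=\Pr(X_1,X_2,X_3\ge0)$, where $X$ is Gaussian with mean $Tb$ and covariance $\Sigma=R-bb^{\mathsf T}$. In particular,
$$\Pr(X_i\ge0)=\psi(b_i),\qquad \psi(b)=\Phi\big(Tb/\sqrt{1-b^2}\big).$$
It suffices to prove that, for every distribution $\mu$ on $\{\pm1\}^3$,
$$S(\mu):=\alpha(1-a)-(1-P)\ \ge\ 0 .$$

### 2.2. The worst clause

**Lemma 2.** *If $S$ takes a negative value, it has a minimizer $\mu$ such that:*

*(a) $0.168<a<0.7$, all $|b_i|<1$, and $R$ is nonsingular;*

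*(b) no point with exactly two coordinates equal to $1$ has positive mass;*

*(c) for each $i$, either $p_i<0.808$ or $d_i<0.15$.*

**Proof.** No $X_i$ has an atom at $0$, so $S$ is continuous and has a minimizer. Since $P\ge0$, the inequality $S<0$ gives $a>1-1/\alpha>0.168$. Also $S=0$ when $a=1$.

*Part (a).* Take independent variables $B(\omega)\sim\mathcal N(0,\mu(\omega))$ and condition their sum to be $T$. Then $X_i=2B(A_i)-T$ has the required joint law.

Given $B(\text{core})=T/2+x$ with $x>0$, the variable $X_i/2$ has mean $(1-\xi)x+\xi T/2$ and variance $(1-a)\xi(1-\xi)$, where $\xi=d_i/(1-a)$. By the arithmetic–geometric mean inequality, it is negative with probability at most $\Phi(-\sqrt{2Tx/(1-a)})$. The density of $B(\text{core})$ is at most $(2\pi a(1-a))^{-1/2}$, and $\int_0^\infty 2z\min(1,3\Phi(-z))\,dz<1.47$. Hence
$$1-P\le 1-\psi(2a-1)+0.182\sqrt{(1-a)/a}.$$
The union bound also gives $1-P\le3(1-\psi(2a-1))$. By (A1), $a<0.7$.

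If some $A_i$ is the whole space or equals another $A_j$, replace it by the core together with an independent random half of the remaining mass. This preserves $a$ and cannot increase $P$. We may therefore assume that the $A_i$ are proper and distinct. A linear relation among three $\pm1$ variables forces two of them to be equal or opposite. They cannot be opposite, because $a>0$. Thus $R$ is nonsingular.

*A first-order condition.* Suppose $d=d_1>0$, and write $p=p_1$ and $q=1-p$. For $j=2,3$ let
$$\xi_j=\mu(A_j\mid A_1),\qquad \xi_j'=\mu(A_j\mid A_1^c),\qquad c_j=\xi_j+\xi'_j .$$
Given $X_1=0$, the pair $W=(X_2,X_3)$ has means $T(c_j-1)$ and covariances $\sigma_{jl}=\mathbb E\operatorname{Cov}(\omega_j,\omega_l\mid\omega_1)$. Its variances are
$$\sigma_j^2=4p\xi_j(1-\xi_j)+4q\xi'_j(1-\xi'_j)>0 .$$
Its correlation is not $-1$, since otherwise a positive combination of $\omega_2,\omega_3$ would be constant on $A_1$, forcing $d=0$. So $\Pi=\Pr(W\ge0)>0$. Let $h_j\ge0$ be the derivative of $\log\Pi$ with respect to the mean of $W_j$.

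Let subscripts on $P$ denote derivatives with respect to the means of $X$. Plackett's identity [14] and differentiation of the Gaussian density give
$$\frac{\partial P}{\partial\Sigma_{1j}}=P_{1j}\ \ (j\neq1),\qquad \frac{\partial P}{\partial\Sigma_{11}}=\frac{P_{11}}2,\qquad Tb_1P_1+\sum_{j=1}^3\Sigma_{1j}P_{1j}=0 .$$
Moreover $P_1>0$ and $P_{1j}=P_1h_j$ for $j=2,3$. These formulas extend continuously to singular $\Sigma$: its $2\times2$ principal minors are positive, and, as $R$ is nonsingular, the plane supporting $X$ misses the origin.

Take a non-core point $\omega$ in the support with $\omega_1=1$, and move mass from it to $(-1,\omega_2,\omega_3)$. This preserves $a$, and changes $P$ at the rate
$$-2P_1\Big[\frac T{4pq}+\sum_{j=2,3}(1-c_j+\omega_j)h_j\Big].$$
Minimality therefore gives
$$\frac{T}{4pq}\le\sum_{j=2,3}(c_j-1-\omega_j)h_j. \tag{1}$$

Put $\lambda(z)=\varphi(z)/\Phi(-z)$, $z_j=T(1-c_j)/\sigma_j$ and $h_j^\circ=\lambda(z_j)/\sigma_j$. Then
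$$h_j\le h_j^\circ\ \ \text{if }\sigma_{23}\ge0,\qquad \sigma_3^2h_3+\sigma_{23}h_2\le\sigma_3^2h_3^\circ\ \ \text{if }\sigma_{23}<0. \tag{2}$$
For $j=3$, the first inequality says $\Pr(W_2\ge0\mid W_3=0)\le\Pr(W_2\ge0\mid W_3\ge0)$. After integration by parts, the second says $\mathbb E(W_3\mid W\ge0)\le\mathbb E(W_3\mid W_3\ge0)$. Both follow from the monotonicity of $\Pr(W_2\ge0\mid W_3)$.

We have $c_jh^\circ_j=\lambda(z_j)(1/\sigma_j-z_j/T)$. This expression decreases in $\sigma_j$. It increases in $z_j$ for $z_j\le0$, because there $(\log\lambda)'\ge\lambda(0)>1/T$ and $\sigma_j\le1$. When $c_j>1$, it also equals $c_j|z_j|\lambda(z_j)/(T(c_j-1))$. Substituting the bounds (A2) gives
$$c_jh_j^\circ<1.295\ \text{ if }\sigma_j^2\ge0.488,\qquad c_jh_j^\circ<1.6\ \text{ if }\sigma_j^2\ge0.367\text{ or }c_j\ge1.13. \tag{3}$$

*Part (b).* Suppose that both $(1,1,-1)$ and $(1,-1,1)$ have positive mass. Averaging their inequalities (1) gives $T\le\partial\log\Pi/\partial T$. But $\Pi$ is the Gaussian measure of a fixed set dilated by $T$, in dimension at most two, so $\Pi/T^2$ is nonincreasing. This gives $T\le2/T$, which is false.

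By symmetry, it remains to exclude the case in which $(1,1,-1)$ is the only such point in the support and $d_1\ge d_2$.

If $(-1,-1,-1)$ had positive mass, $\Sigma$ would be nonsingular. Moving equal masses from these two points to $(1,-1,-1)$ and $(-1,1,-1)$ would decrease only $R_{12}$, and would strictly decrease $P$. So this mass is zero. Consequently
$$\xi_3=a/p,\qquad \xi_2'=1-\xi_3',\qquad q\xi_2'\le d,\qquad \sigma_{23}\ge-4q\xi_2'\xi_3' .$$
It follows that
$$-c_3\sigma_{23}\le\xi_3'(4d\xi_3+4q\xi_2'\xi_3')=\xi_3'\sigma_3^2\le(2-c_2)\sigma_3^2 .$$
Now (1) and (2) give $T\le c_3h_3-(2-c_2)h_2\le c_3h_3^\circ$. By (3), $c_3<1.13$ and $\sigma_3^2<0.367$.

Since $c_3\ge2-d/(pq)$, we obtain $d>0.87pq$. With $0.168<a<0.7$, this implies $p>0.37$ and $d>0.125$. It also implies $d>0.2027$ if $p\le0.63$. Whether or not $p\le0.63$, we get $\sigma_3^2\ge4ad/(a+d)>0.367$, a contradiction.

*Part (c).* Suppose $p\ge0.808$ and $d\ge0.15$. Then $4ad/p>0.488$. By (b), $\sigma_j^2\ge4ad/p$ and $\sigma_{23}\ge4ad/p-q>0$. Applying (1)–(3) at $\omega=(1,-1,-1)$ gives $2.596<T/(4pq)<2.59$, a contradiction. $\square$

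From now on $\mu$ is as in Lemma 2, and we show that $S(\mu)\ge0$. Order the literals so that $d_1\ge d_2\ge d_3$, and let $s=d_1+d_2+d_3$. Then $s<0.832$ and $-0.664<b_i<0.7$.

### 2.3. An exact formula

Let $\mathbf v_1,\mathbf v_2,\mathbf v_3$ now denote the vectors of the negated literals. They span a spherical triangle with sides $\theta_{ij}$ and angles $\beta_i$. Put $\Lambda_i=(\pi-\beta_i)/(2\pi)$.

Let $\mathbf n$ be the projection of $\mathbf v_0$ onto their span. For $\{i,j,l\}=\{1,2,3\}$, let $(b_i,\gamma_{ij},Z_{ij})$ be the coordinates of $\mathbf n$ in the Gram–Schmidt basis of $\mathbf v_i,\mathbf v_j,\mathbf v_l$. Define
$$g(t)=\frac{e^{-T^2t/(2-2t)}}{\sqrt{1-t}},\qquad E(t)=\frac{1-g(t)}t,\qquad G(t)=\frac{g(t)}{1-t},$$
$$F(t)=\frac{\psi(\sqrt t)-\frac12}{\sqrt t},\qquad U(b)=\psi(b)-\tfrac12-\kappa b .$$
With $(s_1,s_2)$ uniform on $0<s_1<s_2<1$, put
$$K_{ij}=\int_0^1E(b_i^2+t^2\gamma_{ij}^2)\,dt,\qquad K'_{ij}=-2Z_{ij}\,\mathbb E\,F'(b_i^2+s_2^2\gamma_{ij}^2+s_1^2Z_{ij}^2).$$

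**Lemma 3.** *We have*
$$P=\frac12-\sum_{i<j}\frac{\theta_{ij}}{4\pi}+\sum_i\Lambda_i\big(\kappa b_i+U(b_i)\big)+\sum_{i\ne j}\frac{b_i\gamma_{ij}(K_{ij}+K'_{ij})}{4\pi}, \tag{4}$$
$$\Pr(X_i,X_j\ge0)=\frac{\psi(b_i)+\psi(b_j)}2-\frac{\theta_{ij}}{2\pi}+\frac{b_i\gamma_{ij}K_{ij}+b_j\gamma_{ji}K_{ji}}{2\pi}. \tag{5}$$

**Proof.** Let $Q(z)$ be the measure of the cone $\{\mathbf y:\mathbf v_i\cdot\mathbf y\ge0\text{ for all }i\}$ under $\mathcal N(z\mathbf n,I)$. Then $Q(0)=\frac12-\sum\theta_{ij}/(4\pi)$. Differentiating in $z$ gives a sum over the faces of the cone. Differentiating the measure of each face gives a sum over its edges. Thus
$$Q'(z)=\sum_ib_i\varphi(zb_i)\Big[\Lambda_i+\sum_{j\ne i}\gamma_{ij}\int_0^z\varphi(t\gamma_{ij})\Phi(tZ_{ij})\,dt\Big].$$
Split $\Phi=\frac12+(\Phi-\frac12)$ and integrate. The result is the right side of (4), with $g(t)$ replaced by $e^{-z^2t/2}$ and $\psi(b)$ by $\Phi(zb)$ throughout.

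Now substitute $z=T+\mathrm i\zeta$, with $\zeta$ standard normal, and take expectations. For $|\mathbf n|<1$ this turns $e^{-z^2t/2}$ into $g(t)$ and $\Phi(zb)$ into $\psi(b)$. It turns the density of $\mathcal N(z\mathbf n,I)$ into that of $\mathcal N(T\mathbf n,I-\mathbf n\mathbf n^{\mathsf T})$, and hence $Q(z)$ into $P$. The case $|\mathbf n|=1$ follows by continuity.

For (5), use the same argument with two faces, replacing $\Lambda_i$ by $\frac12$ and $\Phi(tZ_{ij})$ by $1$. $\square$

**Lemma 4.** *With subscripts omitted,*
$$0.798\le K\le0.8+0.87(b^2+\gamma^2/3),\qquad 0.745\le K+K'\le0.853+1.38(b^2+\gamma^2/3).$$

**Proof.** The bounds on $K$ follow from (A3).

Since $\psi'(b)=\kappa G(b^2)$, we have $F'(t)=\kappa\int_0^1z^2G'(tz^2)\,dz$. Also $G'(t)\le0$ for $t\ge0.14$, so $t^{3/2}F'(t)$ decreases there. Thus (A4) gives
$$-0.689(t^2-0.0404)\le F'(t)\le(0.0433-0.128t)_+ .$$
The upper bound yields
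$$2|Z|\,\mathbb EF'\le4\int_0^1(1-z)(0.0433-0.128z^2)_+\,dz<0.053 .$$
Put $\varrho=b^2+\gamma^2$, so that $Z^2\le1-\varrho$. Expanding the square and using $b^4\le b^2\varrho$, we get
$$\mathbb E(b^2+s_2^2\gamma^2+s_1^2Z^2)^2\le\frac1{15}+\frac{4\varrho+8\varrho^2}{45}+\frac{1+5\varrho}9\,b^2 .$$
By (A5), $-2|Z|\,\mathbb EF'\le0.053+0.122\varrho+0.388b^2$. Hence $|K'|\le0.053+0.51b^2+0.122\gamma^2$, which proves the upper bound on $K+K'$.

Finally, (A3) gives
$$K+K'\ge0.745+0.19b^2+0.111\gamma^2-0.51\int_0^1(b^2+t^2\gamma^2)^4dt .$$
The right side is concave in $(b^2,\gamma^2)$. It is at least $0.745$ at the vertices $(0,0)$, $(0,1)$, $(0.49,0)$ and $(0.49,0.51)$ of the domain. $\square$

To each pair $i<j$ we attach the quantities
$$D=d_i+d_j,\qquad x=\frac{b_i+b_j}2=2a-1+D,\qquad y=d_i-d_j,\qquad u=x\,\tau(D),\qquad v=\frac y{\tau(D)} .$$
By Lemma 2(b), $\theta_{ij}=\theta(D)$, $(b_i,\gamma_{ij})=(x+y,u-v)$ and $(b_j,\gamma_{ji})=(x-y,u+v)$. Since $y\le D$, we have $v^2\le\min(D(1-D),\,y(1-y))$. Let $\eta(D)=\frac14\tau\cos2\theta$ if $\theta<\pi/4$, and $\eta(D)=0$ otherwise.

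**Lemma 5.** *Let $c\ge0$ and $K_-\le K_+$. Suppose each of the two products $b\gamma$ of a pair is multiplied by a number in $[K_-,\,K_++c(b^2+\gamma^2/3)]$. Then the sum of the results is at least*
$$(2K_--c/2)\,xu-2yv\big(K_++c(y^2+v^2/3)\big)-(K_+-K_-)\,\eta(D).$$

**Proof.** By symmetry assume $x\ge0$. The two products sum to $2(xu-yv)$. Their negative parts are $n_1=(x+y)(v-u)_+$ and $n_2=(y-x)_+(u+v)$. It suffices to prove
$$n_1+n_2\le2yv+\eta(D),\qquad J:=\sum n\,(b^2+\gamma^2/3)-2yv(y^2+v^2/3)\le xu/2 .$$

If $x\le y$ and $u\le v$, then $n_1+n_2=2yv-2xu$. Expansion gives $J\le4xu(v^2-y^2)$, and $v^2-y^2=y^2(1-2D)/D\le1/8$.

Otherwise at most one of $n_1,n_2$ is positive, and it is at most
$$yv-xu+2xy|\cot\theta|\le yv(1+\cot^2\theta).$$
This proves the first inequality, because $\theta<3\pi/4$ and $yv\le D^2/\tau$. Two cases remain for $J$.

*Case $x>y$ and $u<v$.* Put $w=y/x$ and $z=u/v$. Then $zw=\tau^2$ and $v^2\le zw/(1+zw)^2$. If $J>0$, it follows that
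$$\frac J{xu}\le\frac{z\big[(1+w)^3(1-z)-2w^3\big]+\frac w3\big[(1+w)(1-z)^2-2w\big]}{(1+zw)^2}.$$
Half the denominator minus the numerator is a quadratic in $z$ with positive constant term. The negative of its discriminant is
$$1+\tfrac43w-\tfrac73w^2-\tfrac{26}9w^3+\tfrac19w^4+6w^5-w^6\ \ge\ (1-w)(1+\tfrac73w)+w^3(5w^2-\tfrac{26}9).$$
For $w\le0.77$ the two terms on the right exceed $0.64$ and $-0.24$. For $0.77<w<1$ both are positive. Hence $J\le xu/2$.

*Case $x<y$ and $u>v$.* Put $z=x/y$ and $w=v/u$. Then $zw=\tau^{-2}>0.2$, which implies $(1+w)(1-z)\le2w$. Therefore
$$\frac J{xu\,y^2}=\frac{(1+w)(1-z)^3-2w}z+\frac{(1+w)^3(1-z)-2w^3}{3w}\le-2w+\frac{2+4w}3\le\frac23 .$$
As $y<0.832$, again $J\le xu/2$. $\square$

We distinguish two cases according to whether $d_1-d_3$ exceeds
$$Y=\min\big(s,\ (s+0.25)/2,\ 0.43\big).$$

### 2.4. Widely different marginals

Suppose $d_1-d_3>Y$. Then $d_1>0.25$, so Lemma 2 gives $-0.164<b_1<0.616$ and $d_1<0.64$. We use
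$$P\ge\Pr(X_1,X_3\ge0)+\Pr(X_2,X_3\ge0)-\psi(b_3).$$
Give the subscript $i$ to the quantities of the pair $(i,3)$, and put
$$L(D,y)=\frac{\alpha-1}4-\frac{\theta(D)}{2\pi}+\frac{\alpha D}4+\frac{\kappa y}2-\frac{yv}\pi\,(0.8+0.87y^2+0.29v^2).$$
By (5) and Lemmas 4 and 5,
$$S\ge\sum_{i=1,2}\Big[L(D_i,y_i)+\Big(\frac\kappa2-\frac\alpha4\Big)x_i+\frac{1.161\,\tau_ix_i^2-0.002\,\eta(D_i)}{2\pi}+\frac{U(b_i)}2\Big].$$

Here $\kappa/2-\alpha/4\approx0.02088$. Drop the term in $x_1^2$, substitute $x_1=x_2+D_1-D_2$, and minimize over $x_2\ge-0.664$. By (A6), the terms in $U$ and $\eta$ total at least $-0.0018$. This gives
$$S\ge\big[L(D_1,y_1)+0.0208D_1\big]+\big[L(D_2,y_2)-\chi(D_2)\big],$$
where $\chi(D)=0.0209D+\min(0.00236/\tau(D),\,0.028)+0.0018$.

Since $s\ge y_1+3d_3$, our assumption implies
$$y_1\ge y_0(D_1),\qquad y_0(D):=\min(0.43,\ 0.1+0.6D).$$
Also $0.25\le D_1\le(d_1+s)/2\le0.736$ and $D_2\le2s/3\le0.555$. Define
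$$\phi_1(d)=0.011+0.46d,\qquad \phi_2(d)=0.028+0.215d .$$
Take $\phi=\phi_1$ if $D_1\le0.55$, and $\phi=\phi_2$ otherwise.

We claim that the first bracket is at least $\phi(d_3)$ and the second is at least $-\phi(d_3)$. For fixed $D$, the function $L$ is concave in $y$, and $d_3=(D-y)/2$ is linear in $y$. So only the endpoints $y_1\in\{y_0(D_1),D_1\}$ and $y_2\in\{0,D_2\}$ need to be checked. These are the inequalities (A7). Hence $S\ge0$.

### 2.5. Comparable marginals

Suppose $d_1-d_3\le Y$. Unmarked sums run over the three pairs. Put
$$\bar b=\frac{b_1+b_2+b_3}3,\qquad \delta=\frac{2s}3-D_*,\qquad V=\sum\Big(D-\frac{2s}3\Big)^2,\qquad V_3=\sum\Big(D-\frac{2s}3\Big)^3 .$$
Then $\sum y^2=3V$ and $V\le V_{\max}:=2Y^2/3$.

Let $w=1-s$, and let $e_2,e_3$ be the elementary symmetric functions of the $d_i$. Then $e_2=s^2/3-V/2$ and $\Delta^2:=\det R/16=we_2+e_3$. Let the spherical triangle have area $2\pi\varepsilon$. The standard area formulas give
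$$\textstyle\sum_i\Lambda_i=1-\varepsilon,\qquad \tan\pi\varepsilon=\Delta/w .$$

*The angles.* Let $\nu=\sin\beta_l/\sin\theta_{ij}$ be the ratio in the law of sines. The law of cosines gives $\sin(\beta_j-\beta_i)=2\nu v$ for $i<j$. Hence
$$\beta_j-\beta_i\ge\arcsin(2\nu v).$$
We have $\nu^2=\Delta^2/[4(se_2-e_3)(w^2+\Delta^2)]$. By Schur's inequality $s^3-4se_2+9e_3\ge0$,
$$\Delta^2\Big(sw+\frac{s^3}4\Big)-(se_2-e_3)(w^2+\Delta^2)=we_3+\Delta^2\Big(\frac{s^3}4-se_2+e_3\Big)\ge e_3\Big(w-\frac54\Delta^2\Big).$$
This is nonnegative, because $\Delta^2\le1/16$ and $w>0.168$. Therefore
$$\nu\ge\nu_0:=\frac1{(2-s)\sqrt s}\ge0.9185 .$$

*The terms of a pair.* Let $\ell(D)=\frac\alpha6(D-D_*)-\frac1{4\pi}(\theta(D)-\theta_*)$. The definitions of $\alpha$ and $\kappa$ turn (4) into
$$S=\sum\ell(D)+\kappa(\varepsilon_*-\varepsilon)\bar b+\frac\kappa{3\pi}\sum y(\beta_j-\beta_i)+\sum_i\Lambda_iU(b_i)+\sum_{i\ne j}\frac{b_i\gamma_{ij}(K_{ij}+K'_{ij})}{4\pi}. \tag{6}$$
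Apply Lemmas 4 and 5, and use $\arcsin t\ge t+t^3/6+3t^5/40$. The terms of (6) belonging to one pair then total at least
$$\ell(D)+\frac{0.8\tau x^2-0.108\,\eta(D)}{4\pi}-\Omega,$$
where
$$\Omega=\frac{yv}{2\pi}\big(a_0+1.38y^2+0.018v^2-0.672v^4\big),\qquad a_0=0.853-0.8572\nu_0 .$$
Note that $a_0\le0.0657$, and that $a_0\le0$ for $s\le0.38$.

Maximize $1.38y^2v-0.672v^5$ over $v$, and use $v^3\le y/2$ and $y\le D\le s$. This gives $\Omega\le h(y)y^2$, where
$$h(y)=0.141y^{3/2}+0.0015+\frac{a_0}{2\pi}\cdot\begin{cases}1/\tau(s),&a_0\le0,\\ 1/\tau(y),&a_0>0.\end{cases}$$
Put $\varpi=\min(0.3-0.083/s,\ 0.161)$. If $a_0\le0$, then $h$ is increasing, and (A8) gives $h\le\varpi/3$ on $[0,Y]$. If $a_0>0$, then $h$ is convex, and (A8) gives the same bound on $[0.08,Y]$. In that case, for $y<0.08$ we have $\Omega-\varpi y^2/3\le0.0105y^{3/2}-0.022y^2\le0.0001$. Thus
$$\sum\Omega\le\varpi V+0.0003\cdot\mathbf 1_{s>0.38}.$$

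*Summation.* The $\Lambda_i$ are ordered like the $b_i$. By (A6) and Chebyshev's sum inequality,
$$\sum_i\Lambda_iU(b_i)\ge-0.0125\Big(\bar b^2+\frac{4V}3\Big)-0.0072\cdot\mathbf 1_{b_1>0.616}.$$
Three numbers with sum zero, each at most $s/3$, satisfy $V_3\le sV/6$. Also $e_3\ge0$ gives $V_3\le s^3/9-sV/2$. Summing (A9) over the pairs, with $x=\bar b+D-2s/3$, we obtain
$$S\ge M(V)+N\bar b^2+\bar b\,\big(\kappa(\varepsilon_*-\varepsilon)+0.2V\big)-0.0072\cdot\mathbf 1_{b_1>0.616}, \tag{7}$$
where $N=0.0205+0.2s$ and
$$M(V)=3\delta^2(0.155-0.2\delta)+\Big(0.267-\frac s3-\varpi\Big)V-0.1\min\Big(\frac{sV}6,\frac{s^3}9-\frac{sV}2\Big)-0.0003\cdot\mathbf 1_{s>0.38}.$$

*The area.* Put $f=\delta(0.284+0.36\delta)$. The derivative $\bar\varepsilon'(D)=3/(2\pi(1-D)\sqrt{3-4D})$ is convex, so the secant slope of $\bar\varepsilon$ from $D_*$ is convex too. Its values at $D=0$ and $D=1/2$ show that
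$$\kappa\,|\bar\varepsilon(2s/3)-\varepsilon_*|\le|f|\qquad(s\le3/4).$$

Suppose $\bar b\ge0$. Since $a\le w$, we have $\bar b\le1-4s/3$, so $s\le3/4$. Let $\bar\Delta\le1/4$ be the value of $\Delta$ when $V=0$, and write $\bar\varepsilon=\bar\varepsilon(2s/3)\le1/4$. Then $\Delta^2\le\bar\Delta^2-wV/2$, and $\varepsilon$ is concave in $\Delta^2$. Hence
$$\varepsilon\le\bar\varepsilon-\frac{V\cos^2\pi\bar\varepsilon}{4\pi\bar\Delta}\le\bar\varepsilon-\frac V{2\pi}.$$
The third term of (7) is therefore at least $-\bar b\,B^+(V)$, where $B^+(V)=f_+-0.3V$.

Suppose $\bar b<0$. Schur's inequality gives
$$\Delta^2\ge\underline\Delta^2:=w\Big(\frac{s^2}3-\frac V2\Big)+\Big(\frac{s^3}{27}-\frac{2sV}9\Big)_+ .$$
The third term of (7) is now at least $-|\bar b|\,B^-(V)$, where
$$B^-(V)=\kappa\varepsilon_*-\frac\kappa\pi\arctan\frac{\underline\Delta}w+0.2V .$$

*Reduction to one variable.* We show that, for $0\le V\le V_{\max}$,
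$$M(V)\ \ge\ \max\Big\{\frac{(B^-(V))_+^2}{4N},\ \max_{0\le t\le(1-4s/3)_+}\big(B^+(V)\,t-Nt^2\big)\Big\}. \tag{8}$$
On each of $[0,s^2/6]$ and $[s^2/6,V_{\max}]$, the left side is linear in $V$ and the right side is convex. Only three values of $V$ remain.

For $V=0$ and $s\le3/4$, the right side is at most $f^2/(4N)$. The function
$$3(0.155-0.2\delta)-\frac{(0.284+0.36\delta)^2}{4N}$$
is concave in $s$. It exceeds $0.027$, $0.18$ and $0.055$ at $s=0$, $0.38$ and $0.75$, respectively, so it is positive. On $[0.38,0.75]$ its product with $\delta^2$ is log-concave and exceeds $0.0003$ at both ends. For $s>3/4$ the right side of (8) vanishes and $M(0)>0$. This settles $V=0$.

For the other two values we use
$$B^-(s^2/6)\le0.042-0.102s,$$
$$B^-(V_{\max})\le0.042+0.2V_{\max}-0.14\,(\min(s,0.61)-0.25)_+ .$$
In the first case the arctangent equals $\arcsin(s/(2-s))\ge s/2+s^2/4$. In the second it is at least $\sqrt{(s^2-Y^2)/3}$, which is increasing, and concave on $[0.25,0.61]$.

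With these substitutions, and after clearing denominators, (8) is a piecewise polynomial inequality in $s\in(0,0.832]$. Its slack exceeds $7\cdot10^{-4}$ throughout. The table gives the slack approximately, in units of $10^{-4}$, including the places where it is smallest.

| $s$ | 0 | 0.1 | 0.2 | 0.25 | 0.3 | 0.4 | 0.5 | 0.61 | 0.65 | 0.7 | 0.832 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $V=s^2/6$ | 9 | 41 | 21 | 16 | 16 | 22 | 28 | 23 | 31 | 59 | 104 |
| $V=V_{\max}$ | 9 | 26 | 13 | 7 | 13 | 23 | 33 | 13 | 10 | 29 | 90 |

If $b_1\le0.616$, then (7) and (8) give $S\ge0$.

If $b_1>0.616$, Lemma 2(c) gives $d_1<0.15$ and $a>0.658$. Thus $s<0.45$ and
$$\bar b\ge\max(0.616-4s/3,\ 0.316+2s/3)\ge0.416 .$$
For $s\le0.11$ we have $f_+=0$ and $M(V)\ge0.008$. For $s>0.11$ we have $M(V)\ge0$ and $\bar b(N\bar b-f_+)\ge0.416\cdot0.0176>0.0072$. In both cases (7) gives $S\ge0$.

So $S$ has no negative minimum, and Theorem 1 is proved. $\square$

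## 3. Tightness of the bound

A unique game is a weighted bipartite graph with a permutation $\pi_{vw}$ of $\{1,\dots,m\}$ on each edge. A labeling satisfies the edge $vw$ if $\pi_{vw}$ maps the label of $v$ to that of $w$. UGC asserts that, for every $\zeta>0$ and a suitable $m$, it is NP-hard to distinguish games of value at least $1-\zeta$ from games of value at most $\zeta$.

We use the Majority Is Stablest theorem [12]. For $0\le\rho<1$ and $\epsilon>0$ there are $r$ and $\iota_0>0$ with the following property. If $g:\{\pm1\}^m\to[-1,1]$ has mean zero and $\sum_{J\ni j,\,|J|\le r}\hat g(J)^2\le\iota_0$ for every $j$, then
$$\sum_J\rho^{|J|}\hat g(J)^2\le1-\frac2\pi\arccos\rho+\epsilon .$$

**Theorem 6.** *Assuming UGC, it is NP-hard to approximate weighted min-3-sat within any constant smaller than $\alpha$.*

**Proof.** We follow the reduction scheme of Khot et al. [9]. Let $\mu_*$ put mass $(1-D_*)/2$ on the core, $D_*/2$ on each point with exactly one coordinate equal to $1$, and the rest on $(-1,-1,-1)$. Its coordinates have mean zero and pairwise correlation $\cos\theta_*$.

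Fix a small $\epsilon>0$. For each right vertex $w$ introduce variables $f_w(x)$, $x\in\{\pm1\}^m$, identifying $f_w(-x)$ with the negation of $f_w(x)$. Let $f_{vw}$ be $f_w$ with its coordinates permuted so that coordinate $j$ occupies position $\pi_{vw}(j)$. The weight of a clause is its probability in the following experiment:

- Choose a left vertex $v$, and three independent neighbors $w_1,w_2,w_3$, according to the edge weights.
- For each $j$ draw $(x^1_j,x^2_j,x^3_j)$ from $\mu_*$. Then flip every bit independently with probability $\epsilon/2$.
- Output the clause that is false exactly when $f_{vw_i}(x^i)=1$ for $i=1,2,3$.

If the game has value at least $1-\zeta$, let each $f_w$ read the coordinate given by its label. The satisfied weight is then at most
$$\frac{1+D_*}2+O(\epsilon+\zeta)=\frac{3-\cos\theta_*}4+O(\epsilon+\zeta).$$

Now suppose the value is at most $\zeta$, and fix any assignment. Put $g_v=\mathbb E_wf_{vw}$ and $I_j(g)=\sum_{J\ni j}(1-\epsilon)^{|J|-1}\hat g(J)^2$. Each $I_j$ is convex, and $\sum_jI_j\le1/\epsilon$.

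Fix $\iota>0$. If $I_j(g_v)>\iota$, then $I_j(f_{vw})\ge\iota/2$ for at least an $\iota/2$ fraction of the neighbors $w$. Each $f_w$ has at most $2/(\epsilon\iota)$ such coordinates. If this happened for an $\epsilon$ fraction of the vertices $v$, a random choice among these coordinates would satisfy weight at least $\epsilon^2\iota^2/4$. For small $\zeta$, therefore, all but an $\epsilon$ fraction of the $v$ have $\max_jI_j(g_v)\le\iota$.

Fix such a $v$ and write $g=g_v$. The clause is false with probability $\frac18\mathbb E\prod_i(1+g(x^i))$. The linear terms vanish because $g$ is odd. For small $\iota$, each quadratic term is at most $1-2\theta_*/\pi+\epsilon$, by Majority Is Stablest.

For the cubic term, replace $\mu_*$, one coordinate at a time, by its symmetrization under $\omega\mapsto-\omega$. After all replacements the term vanishes, since $g$ is odd. Each replacement preserves the first and second moments. Writing $\mathrm T$ for the noise operator and $\partial_j$ for the discrete derivative, the $j$th replacement thus changes the term by at most
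$$\|\mathrm T_{1-\epsilon}\partial_jg\|_3^3\le\|\mathrm T_{1-\epsilon}\partial_jg\|_{2+\epsilon}^{2+\epsilon}\le I_j(g)^{1+\epsilon/2}.$$
Here we used Hölder's inequality, $|\partial_jg|\le1$, and hypercontractivity. The total change is at most $\iota^{\epsilon/2}/\epsilon$, which is at most $\epsilon$ for small $\iota$.

Every assignment therefore satisfies weight at least $(2+3\theta_*/\pi)/4-O(\epsilon)$. The ratio between the two cases tends to $\alpha$ as $\epsilon,\zeta\to0$. $\square$

## Appendix. Inequalities in one variable

Each item compares explicit functions of one variable. We record where the slack is smallest, as found by direct evaluation.

**(A1)** For $0.7\le a<1$ and $q=1-\psi(2a-1)$,
$$\min\big(3q,\ q+0.182\sqrt{(1-a)/a}\big)\le\alpha(1-a).$$
After division by $1-a$, the second expression decreases on $[0.7,0.85]$ from a value below $1.2003$. The first decreases on $[0.85,1)$ from a value below $1.15$.

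**(A2)** We have $\lambda(z)\le0.8+0.64z+0.1z^2$ on $[0,2.7]$, with slack $0.002$ at $z=0$. For $z\ge0$ we have $z\lambda(-z)\le0.295$; the maximum is $0.2945$, near $z=0.84$.

**(A3)** On $[0,1]$,
$$0.798+0.7t-0.51t^4\le E(t)\le0.8+0.87t .$$
Here $E(0)\approx0.7985$. The interior minima of the slack exceed $0.004$. They lie near $t=0.96$ for the lower bound and $t=0.45$ for the upper bound.

**(A4)** With $r=1/(1-t)$ we have $G'(t)=\frac12r^{5/2}(3-T^2r)e^{-T^2(r-1)/2}$. It satisfies $G'(t)\ge0.13-7.5t^2$ on $[0,1)$, with slack $0.005$ near $t=0.14$. It satisfies $G'(t)\le0.202-t$ on $[0,0.35]$, where the tightest case is $G'(0)\approx0.2015$.

**(A5)** On $[0,1]$,
$$1.378\sqrt{1-\varrho}\,\Big(0.0263+\frac{4\varrho+8\varrho^2}{45}\Big)\le0.053+0.122\varrho,\qquad 1.378\sqrt{1-\varrho}\ \frac{1+5\varrho}9\le0.388 .$$
The slacks are about $0.0008$ near $\varrho=0.57$ and $0.0006$ at $\varrho=0.6$.

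**(A6)** The odd function $U$ satisfies $U(b)\le\min(0.0125b^2,\,0.003)$ on $[0,1]$. The maximum of $U(b)/b^2$ is about $0.0120$, near $b=0.39$, and that of $U$ is about $0.0025$, near $b=0.5$. Moreover $U\ge0$ on $[0,0.616]$ and $U\ge-0.0072$ on $[0,0.7]$. Indeed $U$ first increases and then decreases, with $U(0.616)>0.0001$ and $U(0.7)\approx-0.00713$.

**(A7)** For $0<D\le0.555$, $y\in\{0,D\}$ and $\phi\in\{\phi_1,\phi_2\}$,
$$L(D,y)-\chi(D)+\phi\big((D-y)/2\big)\ge0 .$$
For $y=0$ the smallest slack is about $0.0011$ for $\phi_1$ (near $D=0.09$) and $0.0019$ for $\phi_2$ (near $D=0.19$). For $y=D$ it is about $0.0024$ (near $D=0.11$).

For $0.25\le D\le0.736$ and $y\in\{y_0(D),D\}$, with $\phi=\phi_1$ for $D\le0.55$ and $\phi=\phi_2$ otherwise,
$$L(D,y)+0.0208D-\phi\big((D-y)/2\big)\ge0 .$$
The smallest slack is about $0.0017$. It occurs for $y=y_0(D)$, near $D=0.3$ and at $D=0.736$.

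**(A8)** For $0<s\le0.832$ we have $3h(Y)\le\varpi$, and also $3h(0.08)\le\varpi$ when $a_0>0$. The smallest slack is about $0.001$, at $s=2/3$.

**(A9)** For $0<D\le0.832$ and $|x|\le0.7$,
$$\ell(D)+\frac{0.8\,\tau x^2-0.108\,\eta(D)}{4\pi}\ge(D-D_*)^2\big(0.155-0.2(D-D_*)\big)+(0.011+0.1D)\,x^2 .$$
This is linear in $x^2$, so only $x=0$ and $x=0.7$ matter. For $D\le0.09$ the slack exceeds $0.0009$. For $D\ge0.09$ the worse case is $x=0$, and there the slack is at least $0.002(D-D_*)^2$. This last bound is tightest near $D=0.475$.
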